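# Differentially Private $k$-Supplier with Outliers: Lower Bounds and Algorithms that Keep the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-supplier with outliers, one opens $k$ facilities among $m$ locations so that a $\rho$ fraction of $n$ clients is served within the smallest possible radius. Li, Nguyen and Vullikanti gave a differentially private algorithm that exceeds the budget $k$ by a polylogarithmic factor and needs $m=O(n)$. They asked what can be guaranteed within the budget.

We study this question for $(\epsilon,\delta)$-privacy with $\epsilon\le1$, $1/m\le\delta\le(\epsilon/(k\ln m))^2$, at most $1/\delta$ clients, $\rho\ge1/2$, and a small additive error in the radius. Any finite approximation ratio forces the algorithm to give up $\Omega(k\log(1/\delta)/\epsilon)$ additional clients. If it may give up a large enough constant multiple of this number, the optimal ratio over all metrics is $\Theta(\log m/\log(1/\delta))$. If it may give up $L$ times as many, the optimal ratio over $\ell_1$ metrics is $\Theta(1+\log m/(L^2\log(1/\delta)))$, while for general metrics our bounds differ by a factor $O(L)$. The algorithms run in polynomial time and open at most $k$ facilities. The lower bounds hold even for inefficient algorithms that open $m^{1/20}k$ facilities.

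## 1 Introduction

Public facilities are often placed using sensitive records of where people live, and the chosen sites can reveal those records. Differential privacy [Dwork et al., 2006] limits this leakage. Call two datasets neighbors if one is obtained from the other by adding one individual.

**Definition 1.1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if for all neighbors $\mathcal P,\mathcal P'$ and all events $E$,
$$\Pr[\mathcal M(\mathcal P)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal P')\in E]+\delta .$$

Li et al. [2023] showed that private covering problems admit explicit solutions once only a $\rho$ fraction of the population must be covered. They applied this to MobileVaccClinic, a generalization of $k$-supplier in which each person visits several locations. Their algorithm is nearly optimal in radius, but it opens polylogarithmically more than $k$ facilities and assumes $m=O(n)$. They asked whether $k$-supplier with outliers has a private approximation that respects the budget.

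We show that some coverage must be sacrificed, and we study how this loss trades against the radius. Write $\lambda=\ln(1/\delta)$, and let the algorithm serve $\Delta=Lk\lambda/\epsilon$ fewer clients than required. The results below assume that $m$ is large, $\epsilon\le1$, $1/m\le\delta\le(\epsilon/(k\ln m))^2$ and $n\le1/\delta$. As in Li et al., the radius may have an additive error $\gamma$. We allow any $\gamma\in[2^{-1/\delta},1/5]$, relative to the diameter.

Our contributions are:

- **Lower bounds (Theorem 3.4).** Let $\rho\ge1/2$. If $L$ is a small constant, no finite ratio is possible. For $L\ge1$, the ratio is $\Omega(\log m/(L^2\lambda))$. Both statements hold on an $\ell_1$ metric, even with $m^{1/20}k$ facilities. They also apply to MobileVaccClinic.
- **General metrics (Theorem 2.10).** For $L$ above an absolute constant, a polynomial-time algorithm opens at most $k$ facilities and has ratio $O(1+\log m/(L\lambda))$. So at the optimal order of $\Delta$, the optimal ratio is $\Theta(\log m/\log(1/\delta))$.
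- **$\ell_1$ metrics (Theorem 2.10).** Here the ratio improves to $O(1+\log m/(L^2\lambda))$, matching the lower bound for every such $L$.

For general metrics and growing $L$, we do not close the gap between $L$ and $L^2$.

### 1.1 Related Work

Without privacy, $k$-supplier with outliers has a 3-approximation [Charikar et al., 2001]. Under pure privacy, maximum coverage requires additive error $\Omega(k\log(m/k)/\epsilon)$ [Gupta et al., 2010]. For $k$-median in general metrics, Ghazi et al. [2024] obtain a constant ratio with error $O(k\log(mn)/\epsilon)$. The case $k=1$ of our problem in Euclidean space is the 1-cluster problem [Nissim et al., 2016; Nissim and Stemmer, 2018].

The closest lower bound is due to Peter et al. [2024], who pad the fingerprinting codes of Bun et al. [2014] with constant columns. Read in the Hamming metric, their Theorems 1.4 and 1.6 already give the shape $k\sqrt{\log m/c}$ for the number of clients needed at ratio $c$ and $\epsilon=1$, up to logarithmic losses. Our bound has the form $(k/\epsilon)\sqrt{\log m\log(1/\delta)/c}$, which our $\ell_1$ algorithm matches up to a constant. Their theorems concern one output that succeeds with probability at least $4n\delta$, so guessing an opened facility handles budgets only up to about $1/\delta$. Our budget $m^{1/20}k$ can be exponentially larger.

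Our hard distribution uses their padding idea and a discrete form of the bias distribution of Tardos [2008]. Duplicating rows to gain $\log(1/\delta)$ is due to Steinke and Ullman [2016]. In place of tracing, we bound the information in the entire output by a direct-sum argument in the style of Bar-Yossef et al. [2004]. This is what permits the large budget.

Our algorithm uses sparse covers [Awerbuch and Peleg, 1990] and the subsampling argument of Ghazi et al. [2024]. For $\ell_1$ metrics, it follows the hash-then-average approach of Nissim and Stemmer [2018], with spherical cap filters [Becker et al., 2016] and a version of FriendlyCore averaging [Tsfadia et al., 2022].

### 1.2 Differential Privacy Background

We use the following facts from Dwork and Roth [2014].

**Theorem 1.2.**

- **Composition and post-processing.** Privacy parameters add under adaptive composition and are preserved by post-processing.
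- **Group privacy.** On inputs differing by $g$ individuals, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 1.1 with parameters $(g\epsilon,ge^{g\epsilon}\delta)$.
- **Laplace noise.** Adding independent $\mathrm{Lap}(b/\epsilon)$ noise to each coordinate of a vector with $\ell_1$-sensitivity $b$ is $\epsilon$-DP.
- **Gaussian noise.** If $\|x-y\|_2\le b$, $\epsilon<1$ and $\sigma>b\sqrt{2\ln(1.25/\delta)}/\epsilon$, then $N(x,\sigma^2I)$ and $N(y,\sigma^2I)$ satisfy the inequality of Definition 1.1.
- **AboveThreshold.** This $\epsilon$-DP mechanism scans $T$ queries of sensitivity 1 against a threshold $t$. Let $b=8\ln(2T/\beta)/\epsilon$. With probability at least $1-\beta$, it stops at no query below $t-b$ and skips no query above $t+b$.

We also need a standard pointwise consequence of privacy.

**Lemma 1.3.** Let $\nu,\nu'$ be distributions on a finite set with $\nu(E)\le e^\mu\nu'(E)+\delta'$ for all $E$. Then $E_0=\{o:\nu(o)>2e^\mu\nu'(o)\}$ has $\nu(E_0)\le2\delta'$.

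*Proof.* We have $\nu(E_0)\le e^\mu\nu'(E_0)+\delta'\le\nu(E_0)/2+\delta'$. ∎

## 2 Differentially Private $k$-Supplier with Outliers

**Definition 2.1.** The public input consists of a metric $(\mathcal C,d)$ with at most $m$ locations and diameter at most 1, a nonempty set of permitted sites $\mathcal F\subseteq\mathcal C$, a budget $k$, and $\rho\in(0,1)$. The private input is a multiset $\mathcal P$ of $n$ clients located in $\mathcal C$. The optimum $R^*$ is the least $R$ such that some set of at most $k$ sites has at least $\rho n$ clients within distance $R$.

With $\mathcal F=\mathcal C$, this is MobileVaccClinic with outliers in which each person visits one location.

**Definition 2.2.** For $c\ge1$, an algorithm is an *$(\alpha,c,\Delta)$-approximation* if on every input with $n\le1/\delta$, with probability at least $2/3$, it opens at most $\alpha k$ sites and serves at least $\rho n-\Delta$ clients within distance $cR^*+\gamma$.

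Privacy is always required on all inputs. Throughout, $m$ exceeds an absolute constant, $\lambda=\ln(1/\delta)$, and
$$0<\epsilon\le1,\qquad \frac1m\le\delta\le\Big(\frac{\epsilon}{k\ln m}\Big)^2,\qquad 2^{-1/\delta}\le\gamma\le\frac15. \tag{$*$}$$
In particular $\delta\to0$ as $m\to\infty$, and $o(1)$ refers to this limit. Running times count arithmetic and sampling operations at unit cost.

Let $\mathrm{Ball}(u,R)$ denote a closed ball. For nonnegative weights $w$ on $\mathcal C$, define
$$\mathrm{LP}_w(R)=\max\Big\{\sum_u w(u)\min\Big(1,\sum_{v\in\mathcal F\cap\mathrm{Ball}(u,R)}y_v\Big):\ y\ge0,\ \sum_vy_v\le k\Big\}.$$
This is at least the weight that any $k$ sites serve within $R$. We use the following known rounding (see Chakrabarty and Negahbani [2018]), which is proved in the Appendix for completeness.

**Lemma 2.3.** In polynomial time one can find at most $k$ sites that serve weight at least $\mathrm{LP}_w(R)$ within $3R$.

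### 2.1 A Private Search for Dense Locations

Testing every ball for density would expose a client to as many as $m$ tests. We instead test larger sets, called buckets, with small overlap. Fix an integer $\tau\ge200\lambda$.

**Definition 2.4.** A *bucket scheme of spread $s\in[1,m]$* provides, for each $R>0$, a random list of subsets $B\subseteq\mathcal C$ drawn independently of the clients. It also provides a procedure $\mathrm{Locate}(B,G)$ that maps a nonempty group $G$ of clients to $\mathcal C\cup\{\bot\}$. We require the following.

1. Each location lies in at most $e^{\tau/20}$ buckets, and $\mathrm{Locate}(B,\cdot)$ is $(2,\delta/4)$-DP.
2. Fix any input with $n\le1/\delta$ and at most $k$ balls of radius $R$. With probability $1-o(1)$ over the list:
   - each ball has at least a quarter of its clients in a single bucket;
   - for every bucket $B$ and every group $G$ of at least $\tau$ clients in $B$, with probability at least $1-\delta^2$ the output of $\mathrm{Locate}(B,G)$ is within $sR$ of every client in $B$.

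Let $\varphi(j)=0$ for $j<\tau$, and $\varphi(j)=\min\{1,2^{j-2\tau}\}$ for $j\ge\tau$.

> **Algorithm 1:** $\mathcal M_{\mathrm{Dense}}(\mathcal P,R)$
>
> 1. Draw the buckets for radius $R$ and set $V=\emptyset$.
> 2. Put each client in a sample $S$ independently with probability $p=\epsilon/2$.
> 3. For each bucket $B$ in order, let $G$ be the clients of $S$ in $B$. With probability $\varphi(|G|)$, *select* $B$: delete $G$ from $S$, and add $\mathrm{Locate}(B,G)$ to $V$ unless it is $\bot$.
> 4. Output $V$.

**Lemma 2.5.** Algorithm 1 is $(15\epsilon,\delta)$-DP.

*Proof.* Fix the buckets. A transcript lists the selected buckets and the outputs of Locate. Its probability is a product with one factor per bucket. Compare these factors for the initial samples $S$ and $S+x$.

For a fixed transcript, the groups differ only at buckets containing $x$, up to and including the first such bucket that is selected. Since $\varphi$ is nondecreasing, every decision not to select is at most as likely under $S+x$.

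Suppose some bucket containing $x$ is selected, and let $G+x$ be the group of the first one. Call the transcript exceptional if either of the following holds.

- We have $|G+x|=\tau$. Under $S+x$, this has probability at most $e^{\tau/20}2^{-\tau}\le\delta/2$.
- The output of Locate is more than $2e^2$ times as likely on $G+x$ as on $G$. By Lemma 1.3, this has probability at most $\delta/2$.

For any other possible transcript, $\varphi(|G|+1)\le2\varphi(|G|)$. So every nonexceptional transcript is at most $4e^2<30$ times as likely under $S+x$ as under $S$.

Now let an event have probability $q$ on $\mathcal P$ and $q'$ on $\mathcal P+x$. Conditioning on whether $x$ is sampled gives
$$(1-p)q\le q'\le(1-p)q+p(30q+\delta).$$
Hence $q\le e^\epsilon q'$ and $q'\le e^{15\epsilon}q+\delta$. ∎

**Lemma 2.6.** Fix an input with $n\le1/\delta$ and at most $k$ balls of radius $R$. Call one of these balls *heavy* if it has at least $32\tau/\epsilon$ clients. With probability $1-o(1)$:

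- (a) every $v\in V$ has at least $\tau/\epsilon$ clients within $sR$;
- (b) every heavy ball contains a client within $sR$ of $V$.

*Proof.* Assume that the list has property 2 of Definition 2.4. Locate is called at most $n$ times, so all calls succeed except with probability $\delta$.

By a Chernoff bound, a bucket with fewer than $\tau/\epsilon$ clients has at least $\tau$ sampled clients with probability at most $e^{-\tau/6}$. At most $ne^{\tau/20}$ buckets contain a client. So with probability $1-o(1)$, every selected bucket has at least $\tau/\epsilon$ clients. This gives (a).

A heavy ball has at least $8\tau/\epsilon$ clients in some bucket $B$. Except with probability $e^{-\tau/2}$, at least $2\tau$ of them are sampled. In that case, either one of them is deleted before $B$ is considered, or $B$ is selected with probability 1. Either way, some selected bucket contains a client of the ball. A union bound over the $k$ balls gives (b). ∎

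### 2.2 Algorithm via Noisy Counts

We now move clients to well-separated dense locations and solve the problem on noisy counts. One optimal ball may be split among many of these locations, so the total noise need not be small. However, all but $k$ of the locations bring extra clients that the optimal balls do not serve, and these clients pay for the noise.

> **Algorithm 2:** $\mathcal M_{\mathrm{Supplier}}(\mathcal P)$
>
> 1. Set $c=186s$ and $\kappa=\tau/\epsilon$. Let $R_i=2^i\gamma/c$ for $i=0,1,\dots$, ending at the first value that is at least 1.
> 2. Run AboveThreshold on the queries $\mathrm{LP}_{\mathcal P}(R_i)-\rho n$ with threshold $-\kappa$. Let $i$ be the stopping index, or the last index if it does not stop. Set $R=3R_i$ and $r=sR$.
> 3. Let $V=\mathcal M_{\mathrm{Dense}}(\mathcal P,R)$. Choose a maximal $U\subseteq V$ with pairwise distances greater than $4r$.
> 4. Assign each client within $7r$ of $U$ to its nearest point of $U$, breaking ties by a fixed order. Let $w(v)$ count the clients assigned to $v\in U$, and set $\hat w(v)=\max\{0,w(v)+\mathrm{Lap}(1/\epsilon)-\kappa/2\}$.
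> 5. Output the sites given by Lemma 2.3 for weights $\hat w$ and radius $8r$.

**Lemma 2.7.** Algorithm 2 is $(17\epsilon,\delta)$-DP and is a $(1,186s,35k\tau/\epsilon)$-approximation.

*Proof.* We begin with privacy. Adding a client raises $\mathrm{LP}_{\mathcal P}(R_i)$ by an amount in $[0,1]$ and raises $\rho n$ by $\rho$. So the queries have sensitivity 1. Given $U$, the vector $w$ has $\ell_1$-sensitivity 1. The claim follows from Lemma 2.5 and composition.

For utility, there are at most $2/\delta$ queries, and every query with $R_i\ge R^*$ is nonnegative. So with probability at least $1-\delta$,
$$R_i\le\max\{2R^*,\gamma/c\}\qquad\text{and}\qquad \mathrm{LP}_{\mathcal P}(R_i)\ge\rho n-2\kappa .$$
By Lemma 2.3, some set $F^\circ$ of at most $k$ sites then serves $\rho n-2\kappa$ clients within $R$. Apply Lemma 2.6 to the balls of radius $R$ around $F^\circ$. Since $|U|\le n$, with probability $1-o(1)$ we also have $w(v)-\kappa\le\hat w(v)\le w(v)$ for all $v\in U$. Assume all these events.

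Let $H$ be the set of clients in heavy balls, so that $|H|\ge\rho n-2\kappa-32k\kappa$. By (b) and the maximality of $U$, each client of $H$ is within $2R+r+4r\le7r$ of $U$, and is therefore assigned. Let $U'$ be the points of $U$ that receive a client of $H$. All of $U'$ lies within $8r$ of $F^\circ$.

Call $\mathrm{Ball}(v,r)$ the *core* of $v\in U$. By (a), it has at least $\kappa$ clients, and all of them are assigned to $v$. Distinct cores are more than $2r\ge2R$ apart, so at most $k$ cores contain a client of $H$. Therefore $w(U')\ge|H|+(|U'|-k)\kappa$, and
$$\mathrm{LP}_{\hat w}(8r)\ge\hat w(U')\ge w(U')-|U'|\kappa\ge|H|-k\kappa\ge\rho n-35k\kappa .$$
The output serves this much $\hat w$-weight within $24r$. Since $\hat w\le w$, it serves this many clients within $31r=cR_i/2\le cR^*+\gamma$. ∎

It remains to supply bucket schemes.

**Lemma 2.8.** Every metric has a polynomial-time bucket scheme of spread $O(1+\ln m/\tau)$.

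*Proof.* For any integer $q\ge1$, Awerbuch and Peleg [1990] construct in polynomial time a family of sets of radius at most $(2q-1)R$ with two properties. Every ball of radius $R$ lies in one of the sets, and every point lies in at most $2qm^{1/q}$ of them.

Take these sets as buckets, with $q=\lceil40\ln m/\tau\rceil$. Since $\ln m\le\delta^{-1/2}$, the overlap is at most $2qe^{\tau/40}\le e^{\tau/20}$. Let Locate ignore the group and return a fixed point of the bucket. The spread is at most $4q$. ∎

**Lemma 2.9.** Every $\ell_1$ metric has a polynomial-time bucket scheme of spread $O(1+\lambda\ln m/\tau^2)$.

The proof is in the Appendix.

**Theorem 2.10.** There is an absolute constant $L_0$ with the following property. Under $(*)$, for every $L\ge L_0$ and $\rho\in(0,1)$, there is a polynomial-time $(\epsilon,\delta)$-DP $(1,c,Lk\lambda/\epsilon)$-approximation with

- $c=O\big(1+\frac{\ln m}{L\lambda}\big)$ on every metric;
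- $c=O\big(1+\frac{\ln m}{L^2\lambda}\big)$ on every $\ell_1$ metric.

*Proof.* The lemmas of this section use the upper bound on $\delta$ only through $\delta\le(k\ln m)^{-2}$. We may therefore run Algorithm 2 with $\epsilon/17$ in place of $\epsilon$. Take $\tau=\lfloor L\lambda/600\rfloor$, which is at least $200\lambda$ for a suitable $L_0$, and apply Lemmas 2.7–2.9. ∎

## 3 Lower Bounds

The hard instance has $k$ distant copies of a Hamming cube, each containing one tight cluster of clients. We show that a private algorithm learns only a small fraction of the bits that describe the position of a cluster. Even an exponentially long list of facilities then misses it.

Information is measured in nats, and $h$ is the binary entropy. Let $J(\nu,\nu')$ be the Jensen–Shannon divergence: the mutual information between a fair bit and a sample drawn from $\nu$ or $\nu'$ according to that bit. We use the fact that $\sqrt J$ satisfies the triangle inequality [Endres and Schindelin, 2003].

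### 3.1 The Information in One Cluster

Fix integers $K,D\ge1$ and $\theta\in(0,1/2]$. Define a distribution on $\{0,\dots,K\}$ by
$$\pi_a=\frac{\theta}{4\sqrt{K\min(a,K-a)}}\qquad(0<a<K),$$
with the remaining mass split equally between $0$ and $K$. Since $\sum_{a\le t}a^{-1/2}\le2\sqrt t$, the values $0<a<K$ have total mass at most $\theta$.

Let $X\in\{0,1\}^{K\times D}$ have independent columns $X^1,\dots,X^D$. To draw a column, draw $a\sim\pi$ and then a uniform string with $a$ ones. The *type* $Z^j$ is $0$ if $X^j$ is all zeros, $1$ if it is all ones, and $\star$ otherwise. Columns of type $\star$ are called *mixed*.

We will reveal all of $X$ except a few entries of its first row. For $0\le a<K$, set
$$b_a=\min(a+1,K-a),\qquad w_a=\frac{\theta\sqrt{b_a}}{4K^{3/2}}.$$
These numbers satisfy
$$\sum_a2w_a\le\frac\theta2,\qquad \sum_a\frac1{w_a}\le\frac{16K^2}\theta,\qquad w_a\le\min\Big\{\pi_a\frac{K-a}K,\ \pi_{a+1}\frac{a+1}K\Big\}. \tag{1}$$
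The first inequality uses $b_a\le K$, and the second uses $\sum_ab_a^{-1/2}\le4\sqrt K$. For the third, $w_a\le\pi_a(K-a)/K$ follows from $\min(a,K-a)\le b_a\le K-a$ when $a\ge1$, and from $\pi_0\ge1/4$ when $a=0$. The other term follows by the symmetry $a\mapsto K-1-a$.

The two terms in the minimum are the probabilities that a column has $a$ ones below its first entry and that its first entry is $0$ or $1$, respectively. Erase the first entry with probability $w_a$ divided by the applicable term, independently for each column. Call the resulting matrix $Y$.

For each $a$ and each bit value, a column has $a$ ones below an erased entry of that value with probability exactly $w_a$. So given $Y$, the erased entries are independent fair bits. Their number $N$ satisfies $\mathbb EN\le\theta D/2$.

Let $F=\mathcal A(X)$, where $\mathcal A$ is a randomized map with finite range and the following properties.

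- **Symmetry.** Permuting the rows of the input does not change the output distribution.
- **Row privacy.** For each setting of rows $2,\dots,K$ there is a distribution $Q$ such that $\Pr[\mathcal A(x)\in E]\le e^\mu Q(E)+\delta_1$ for every first row and every event $E$.

**Lemma 3.1.** $I(F;X\mid Y)\le\mu+2+\delta_1\theta D$.

*Proof.* Fix $Y$. For each of its $2^N$ completions $x$, let $\nu_x$ be the law of $\mathcal A(x)$. Let $\bar\nu$ be the average of these laws, and let $\bar Q=(Q+\bar\nu)/2$.

We have $\nu_x/\bar Q\le2^{N+1}$ everywhere. By Lemma 1.3, we also have $\nu_x/\bar Q\le4e^\mu$ outside a set of $\nu_x$-probability at most $2\delta_1$. Hence
$$\mathrm{KL}(\nu_x\|\bar Q)\le\mu+\ln4+2\delta_1N\ln2 .$$
Mutual information is at most the average divergence to any fixed reference distribution. Averaging over $x$ and then over $Y$ proves the lemma. ∎

**Lemma 3.2.** $I(F;Z)\le Dh(\theta)+\dfrac{8K^2}\theta\,I(F;X\mid Y)$.

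*Proof.* Fix $j$ and a value $z$ of $Z^{<j}$. Let $\nu_{z,a}$ be the law of $F$ given that $Z^{<j}=z$ and that $X^j$ is a particular string with $a$ ones. This law does not depend on the string, because both $\mathcal A$ and the conditional law of the other columns are invariant under row permutations.

Revealing whether column $j$ is mixed costs at most $h(\theta)$. If it is not mixed, its type is a fair bit. So
$$I(F;Z^j\mid Z^{<j})\le h(\theta)+\mathbb E_zJ(\nu_{z,0},\nu_{z,K}).$$
By the triangle inequality for $\sqrt J$, Cauchy–Schwarz and (1),
$$J(\nu_{z,0},\nu_{z,K})\le\Big(\sum_{a<K}\sqrt{J(\nu_{z,a},\nu_{z,a+1})}\Big)^2\le\frac{8K^2}\theta\sum_{a<K}2w_aJ(\nu_{z,a},\nu_{z,a+1}).$$
By the construction of the erasures, the expectation of the last sum over $z$ equals $I(F;X^j\mid Y^j,Z^{<j})$.

The pairs $(X^i,Y^i)$ are independent, so $H(X^j\mid Y^j,Z^{<j})=H(X^j\mid Y,X^{<j})$. Since conditioning reduces entropy, it follows that
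$$I(F;X^j\mid Y^j,Z^{<j})\le I(F;X^j\mid Y,X^{<j}).$$
Sum over $j$ and apply the chain rule on both sides. ∎

### 3.2 From Information to Facilities

Let $D=\lfloor\log_2(m/k)\rfloor$. By $(*)$ we have $k\le\sqrt m/\ln m$, so $D\ge\frac12\log_2m\ge0.72\ln m$.

Set $\mathcal F=\mathcal C=[k]\times\{0,1\}^D$. Within one copy of the cube, distance is Hamming distance divided by $D$. Points in different copies are at distance 1. This is an $\ell_1$ metric: map $(\ell,x)$ to the vector that has $(x,\mathbf 1-x)/(2D)$ in block $\ell$ and zeros in the other blocks.

**Lemma 3.3.** Assume $(*)$ and $\rho\ge1/2$. Let $\mathcal M$ be an $(\epsilon,\delta)$-DP $(m^{1/20},c,\Delta)$-approximation on this metric. Let $K,g\ge1$ be integers with
$$g\epsilon\le\lambda/4,\qquad K^2\lambda\le\ln m,\qquad kKg\ge4\Delta .$$
Put $\theta=10^{-5}$ if $K=1$, and $\theta=10^{-5}/c$ otherwise. Then
$$K^2(g\epsilon+2)\ge\theta\ln m/12000 .$$

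*Proof.* **The instance.** Call a matrix *tight* if it has at most $2\theta D$ mixed columns. By Markov's inequality, $X$ is tight with probability at least $1/2$. For each copy, independently draw $X$ conditioned on being tight, and place $g$ clients at each of its rows. Then
$$n=kKg\le kK^2g\le k\ln m/\epsilon\le\delta^{-1/2}, \tag{2}$$
so the guarantee of $\mathcal M$ applies. Opening one row in each copy shows that $R^*\le2\theta$, and that $R^*=0$ if $K=1$. In both cases $cR^*+\gamma\le1/4$.

With probability at least $2/3$, the algorithm opens at most $m^{1/20}k$ facilities and serves at least $\rho n-\Delta\ge n/4$ clients within distance $1/4$. On this event, at least $k/4$ copies have a served client, and at most $k/8$ copies have more than $8m^{1/20}$ facilities. Call a copy *hit* if it has a served client and at most $8m^{1/20}$ facilities. Some fixed copy $\ell$ is hit with probability at least $1/12$.

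**Reduction to one cluster.** Define $\mathcal A(x)$ as follows. Place $g$ clients at each row of $x$ in copy $\ell$, and draw the other copies as above. Run $\mathcal M$ and return the facilities in copy $\ell$.

This map is symmetric, since $\mathcal M$ receives a multiset. Let $Q$ be the output law when the $g$ clients of the first row are removed. Group privacy gives row privacy with $\mu=g\epsilon$ and $\delta_1=ge^{g\epsilon}\delta\le g\delta^{3/4}$. By (2), $K^2\delta_1\le\delta^{1/4}$.

Now let $X$ have its unconditioned law, and let $F=\mathcal A(X)$. Copy $\ell$ is hit with probability at least $1/24$.

**A hit reveals information.** Let $\mathcal E$ be the event that $|F|\le8m^{1/20}$ and some point of $F$ disagrees with $Z$ on at most $D/4$ of the unmixed coordinates. A hit implies $\mathcal E$, so $\Pr[\mathcal E]\ge1/24$.

Suppose instead that $F$ and $Z$ are independent with the same marginals. For a fixed point of the cube, the number of disagreements is binomial with $D$ trials and success probability $\pi_0\ge0.495$. By Hoeffding's inequality and a union bound, $\mathcal E$ then has probability at most
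$$8m^{1/20}e^{-0.12D}\le8e^{-0.05D}.$$
Applying data processing to the indicator of $\mathcal E$ gives, for large $m$,
$$I(F;Z)\ge\tfrac1{24}(0.05D-\ln8)-\ln2\ge D/500 .$$

**Comparison.** Lemmas 3.1 and 3.2 give
$$I(F;Z)\le Dh(\theta)+8K^2\delta_1D+\frac{8K^2(g\epsilon+2)}\theta .$$
We have $h(\theta)\le1/2000$, and $8K^2\delta_1\le1/2000$ for large $m$. So the last term is at least $D/1000$. The lemma follows from $D\ge0.72\ln m$. ∎

**Theorem 3.4.** Assume $(*)$ and $\rho\ge1/2$, and let $\eta=10^{-12}$. There is an $\ell_1$ metric with at most $m$ locations, all of them permitted sites, on which every $(\epsilon,\delta)$-DP $(m^{1/20},c,\Delta)$-approximation satisfies the following.

1. $\Delta>\eta k\lambda/\epsilon$, whatever the value of $c$.
2. If $\Delta\le Lk\lambda/\epsilon$ for some $L\ge1$, then $c\ge\dfrac{\eta\ln m}{L^2\lambda}$.

*Proof.* For the first claim, suppose that $\Delta\le\eta k\lambda/\epsilon$. Take $K=1$ and $g=\lceil4\eta\lambda/\epsilon\rceil$. The conditions of Lemma 3.3 hold, since $\lambda$ is large and $\lambda\le\ln m$. The lemma gives $4\eta\ln m+3\ge10^{-5}\ln m/12000$, which is false for large $m$.

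For the second claim, we may assume $L^2\lambda\le\eta\ln m$, since $c\ge1$. Take $K=\lceil32L\rceil\le33L$ and $g=\lceil\lambda/(8\epsilon)\rceil$. The conditions of Lemma 3.3 hold again, and $g\epsilon+2\le\lambda/2$. Therefore
$$\frac{33^2L^2\lambda}2\ge\frac{10^{-5}\ln m}{12000\,c},$$
which implies the claim. ∎

**Remark 1.** The range $\delta\ge1/m$ is where the trade-off occurs. AboveThreshold over the interpoint distances, followed by the exponential mechanism over sets of at most $k$ sites, gives an inefficient $\epsilon$-DP algorithm with $c=1$ and $\Delta=O(k\ln m/\epsilon)$. If $\delta\le1/m$, $\rho\ge1/2$ and $k\le\epsilon\sqrt m/\ln m$, then Theorem 3.4 at $\delta=1/m$ shows that no finite ratio allows a smaller order of $\Delta$.

## 4 Discussion

In the regime $(*)$ and for $\rho\ge1/2$, a private algorithm for $k$-supplier with outliers can keep the budget, but it must give up order $k\log(1/\delta)/\epsilon$ clients. When a large enough constant multiple of this loss is allowed, the best ratio is $\Theta(\log m/\log(1/\delta))$. Neither unlimited time nor $m^{1/20}k$ facilities improves it. Two questions remain.

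- For general metrics, does the optimal ratio decrease like $1/L$, like $1/L^2$, or at an intermediate rate? By Theorem 2.10, a stronger lower bound cannot come from an $\ell_1$ metric.
- Our lower bounds apply to MobileVaccClinic, but our algorithms assume one location per client. What is the trade-off when each person visits a bounded number of locations?

## References

- B. Awerbuch and D. Peleg. Sparse partitions. FOCS, 1990.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. ICALP, 2018.
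- M. Charikar, S. Khuller, D. Mount and G. Narasimhan. Algorithms for facility location problems with outliers. SODA, 2001.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- D. Endres and J. Schindelin. A new metric for probability distributions. IEEE Trans. Inf. Theory, 2003.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.
- A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. SODA, 2010.
- G. Z. Li, D. Nguyen and A. Vullikanti. Differentially private partial set cover with applications to facility location. IJCAI, 2023.
- K. Nissim and U. Stemmer. Clustering algorithms for the centralized and local models. ALT, 2018.
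- K. Nissim, U. Stemmer and S. Vadhan. Locating a small cluster privately. PODS, 2016.
- N. Peter, E. Tsfadia and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024. arXiv:2307.07604.
- I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- G. Tardos. Optimal probabilistic fingerprint codes. JACM, 2008.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.

## A Missing Proofs

**Proof of Lemma 2.3.** Take an optimal $y$, and let $z_u\in[0,1]$ be the coefficient of $w(u)$ in the objective. Scan the locations with $z_u>0$ in nonincreasing order of $z_u$. If $u$ is unmarked, make it a leader and mark all unmarked locations within $2R$ of it. Let $W_u$ be their total weight. Then
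$$\mathrm{LP}_w(R)\le\sum_{\text{leaders }u}z_uW_u .$$
The balls of radius $R$ around the leaders are disjoint, so the values $z_u$ of the leaders sum to at most $k$. The right side is therefore at most the sum of the $k$ largest $W_u$. Each leader has a site within $R$, since $z_u>0$. Open one such site for each of these leaders. ∎

**Proof of Lemma 2.9.** By Schoenberg [1938], an $\ell_1$ metric has maps $\Phi,\Psi:\mathcal C\to\mathbb R^m$ with
$$\|\Phi(u)-\Phi(v)\|_2^2=d(u,v),\qquad \langle\Psi(u),\Psi(v)\rangle=e^{-d(u,v)/(10R)}.$$
Both are computed by factoring Gram matrices. Put $r_0=30R$.

*Buckets.* Let $t=\sqrt{10\lambda}$. Draw $M=\lceil\delta^{-7}\rceil$ independent standard Gaussian vectors $\xi$. Each defines the bucket $\{u:\langle\xi,\Psi(u)\rangle\ge t\}$. The overlap is at most $M\le e^{\tau/20}$, and $M$ is polynomial in $m$.

If $d(u,v)>r_0$, then $\|\Psi(u)+\Psi(v)\|_2^2\le2.1$. So a given bucket contains both points with probability at most $e^{-4t^2/4.2}\le\delta^{9.5}$. Since $n^2M\delta^{9.5}=o(1)$, with probability $1-o(1)$ any two clients that share a bucket are within $r_0$.

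Next fix a ball $\mathrm{Ball}(u,R)$. For large $t$, the event $\langle\xi,\Psi(u)\rangle\ge e^{0.1}t$ has probability at least $e^{-0.62t^2}=\delta^{6.2}$. Condition on any such value of $\langle\xi,\Psi(u)\rangle$. For each client $x$ of the ball, $\langle\xi,\Psi(x)\rangle$ is then Gaussian with mean at least $t$, so $x$ is in the bucket with probability at least $1/2$. Hence at least a quarter of the ball's clients are in the bucket with conditional probability at least $1/3$. The probability that one of the $k$ balls has no such bucket is at most $k\exp(-M\delta^{6.2}/3)=o(1)$.

*Locate.* For $x\in G$, define
$$\omega_G(x)=\max\Big\{0,\frac{|G\cap\mathrm{Ball}(x,r_0)|}{|G|}-\frac12\Big\},\qquad W_G=\sum_{x\in G}\omega_G(x).$$
If $W_G=0$ or $W_G+\mathrm{Lap}(2)<\tau/4$, return $\bot$. Otherwise let $\bar\Phi_G$ be the $\omega_G$-weighted mean of $\Phi$ on $G$. Draw $y=\bar\Phi_G+\sigma\zeta$, where $\zeta$ is a standard Gaussian vector and $\sigma=100\sqrt{\lambda r_0}/\tau$. Return a location $v$ minimizing $\|\Phi(v)-y\|_2$.

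*Privacy.* Let $G'$ be $G$ with one client added, and give that client weight 0 under $\omega_G$. Each old weight changes by at most $1/|G'|$, and the new weight is at most $1/2$. So $\|\omega_{G'}-\omega_G\|_1\le2$.

If one of $W_G,W_{G'}$ is below $\tau/8$, then both runs return $\bot$ except with probability $e^{-(\tau/8-2)/2}\le\delta/4$. Assume now that both are at least $\tau/8$.

A client with positive $\omega_G$-weight has more than half of $G$ within $r_0$. A client with positive $\omega_{G'}$-weight has at least half of $G$ within $r_0$. So every client of either kind is within $2r_0$ of every client of the first kind. By convexity, its image under $\Phi$ is within $\sqrt{2r_0}$ of $\bar\Phi_G$. The identity
$$W_{G'}(\bar\Phi_{G'}-\bar\Phi_G)=\sum_{x\in G'}\big(\omega_{G'}(x)-\omega_G(x)\big)\big(\Phi(x)-\bar\Phi_G\big)$$
now gives $\|\bar\Phi_{G'}-\bar\Phi_G\|_2\le23\sqrt{r_0}/\tau$. The Laplace test costs $(1,0)$ and the Gaussian step costs $(1/2,\delta/4)$. Hence Locate is $(2,\delta/4)$-DP.

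*Accuracy.* Suppose that the clients in the bucket have diameter at most $r_0$ and that $|G|\ge\tau$. Then $W_G=|G|/2\ge\tau/2$, so the test passes except with probability $e^{-\tau/8}$.

Fix $x\in G$. Except with probability $m^{-3}$, every location $v$ satisfies
$$\langle\zeta,\Phi(v)-\Phi(x)\rangle\le\sqrt{8\,d(v,x)\ln m}.$$
The returned location $v$ has $\|\Phi(v)-y\|_2\le\|\Phi(x)-y\|_2$. Expanding this inequality gives
$$d(v,x)\le2\langle y-\Phi(x),\Phi(v)-\Phi(x)\rangle\le2\big(\sqrt{r_0}+\sigma\sqrt{8\ln m}\big)\sqrt{d(v,x)} .$$
So $v$ is within $9r_0+64\sigma^2\ln m=O(1+\lambda\ln m/\tau^2)\,R$ of every client in the bucket. The failure probability is at most $e^{-\tau/8}+m^{-3}\le\delta^2$. ∎
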